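# A Short Proof of the Information Rate Decomposition for Noisy Nanopore Channels with Geometric Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the information rate of a nanopore channel model with finitely many states, i.i.d. geometric sample duplications, and Gaussian noise of positive variance. For ergodic Markov sources, McBain and Viterbo decomposed this rate into an inter-symbol interference (ISI) term and a soft alignment penalty. We give a short, self-contained proof of their decomposition that uses no ergodic theorem. The conditional output entropy is read off from the channel law. The output entropy is handled by conditioning on the output length, after which adding or removing a sample changes it by at most a constant. The proof applies to every stationary source, including those that are neither Markov nor ergodic. Separately, for stationary irreducible Markov sources, we recover the accompanying almost sure limits from the strong law of large numbers.

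## I. Introduction

Nanopore sequencers read stored DNA by sampling an electrical current while a strand moves through a pore. Several neighbouring bases determine each current level, which causes ISI. The strand also moves at an irregular speed, so each level is observed a random number of times. The noisy nanopore channel [3] models both effects together with measurement noise. It turns $m$ input states $S^m$ into an output $Y^{T_m}$ of random length $T_m$.

For geometric durations with mean $\mu$, Gaussian noise, and an ergodic Markov source, McBain and Viterbo [1, Theorem 4] proved that the information rate is

$$I_T(S;Y)=\mu\,(I_{\rm ISI}-R_{\rm seg}).$$

Part of their work first appeared in [2]. The term $I_{\rm ISI}$ is determined by the per-sample output entropy rate $\overline H(Y)$, and $R_{\rm seg}$ by the growth rate of a Soft-DTW functional [5].

The proof in [1] applies the chain rule to an auxiliary channel and evaluates the posterior entropy of the segmentation. Its difficult step is the relation $H(Y^{T_m})/m\to\mu\overline H(Y)$, in which $T_m$ and $Y$ are dependent. In [1, Theorem 1], this relation comes from the Shannon–McMillan–Breiman theorem for densities, evaluated at a random index. A second-moment estimate then supplies uniform integrability, and an endpoint correction is controlled by Massey's entropy bound.

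The same relation was given earlier by McBain, Saunderson and Viterbo [4, Lemma 2], whose argument is the closest to ours. They condition on the number of inputs behind a fixed number of samples. Their argument uses a Markov embedding and Hoeffding's inequality for Markov chains. As written, it also uses a largest possible duration, which the geometric law does not have. Related conversions between random and fixed lengths are known for stopped i.i.d. sequences [6] and for binary channels with deletions and insertions [7, Lemmas 4 and 5]. The idea that block lengths can be revealed at negligible cost goes back at least to Dobrushin [8].

Our contribution is a simpler proof of the decomposition. We condition on $T_m$ and use a one-sample estimate that holds however this conditioning changes the law of the states. The dependence between $T_m$ and $Y$ therefore never has to be analysed. For finite state spaces, geometric durations, and Gaussian noise of positive variance, we obtain the following.

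- For every source, $H(Y^{T_m})=H(Y^{\lceil m\mu\rceil})+O(\sqrt m)$. This finite-length estimate replaces the passage through almost sure convergence and uniform integrability.
- The decomposition holds for every stationary source and every level mapping. The proof needs no auxiliary channel, no posterior law of the segmentation, and no property of Soft-DTW beyond its definition.
- For stationary irreducible Markov sources, the strong asymptotic equipartition properties (AEPs) of [1, Theorems 1 and 3] follow without the Shannon–McMillan–Breiman theorem or Kingman's theorem.

Sections II and III define the alignment functional and the channel. Section IV computes the two entropies that make up the mutual information, and Section V subtracts them. Section VI treats the strong AEPs and plays no part in the proof of the decomposition.

### A. Notation

We follow the notation of [1], with $x^m=(x_1,\dots,x_m)$ and $x_i^j=(x_i,\dots,x_j)$. We write $\log$ for $\log_2$ and $h_b$ for binary entropy. The symbol $p$ denotes a density with respect to counting measure on discrete coordinates and Lebesgue measure on real ones, and $H(V)=-\mathbb E\log p(V)$. A random-length sequence takes values in the disjoint union of the spaces $\mathbb R^t$, so it determines its own length.

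Besides the chain rule and the fact that conditioning reduces entropy, the proof of the decomposition uses two textbook facts.

- *Gibbs' inequality:* if $D$ is discrete and the positive weights $w(\cdot)$ sum to at most one, then $H(D)\le-\mathbb E\log w(D)$.
- *Fekete's lemma:* if $a_{m+n}\le a_m+a_n$ for all $m,n\ge1$ and $a_m/m$ is bounded below, then $a_m/m$ has a finite limit.

## II. Soft Alignment Functionals

Let $\mathcal K_{m,t}$ be the set of *segmentations* of $t$ into $m$ parts, that is, vectors $\mathbf k$ of $m$ positive integers with sum $t$. For $\mathbf x\in\mathbb R^m$, let $\mathbf x^{\mathbf k}\in\mathbb R^t$ consist of $k_1$ copies of $x_1$, then $k_2$ copies of $x_2$, and so on.

**Definition 1** (Soft alignment functional [1], [5])**.** For $\gamma>0$, $\mathbf x\in\mathbb R^m$ and $\mathbf y\in\mathbb R^t$ with $t\ge m$,

$$\Psi_\gamma(\mathbf x,\mathbf y)=-\gamma\ln\sum_{\mathbf k\in\mathcal K_{m,t}}e^{-\|\mathbf y-\mathbf x^{\mathbf k}\|^2/\gamma}.$$

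In [1], the sum runs over lattice paths from $(1,1)$ to $(m,t)$ with steps $(0,1)$ and $(1,1)$. The two sums agree: take $k_\ell$ to be the number of points of the path in row $\ell$.

## III. Noisy Geometric Duplication Channels

Fix a finite set $\Omega$, a level mapping $f:\Omega\to\mathbb R$, and real numbers $\mu\ge1$ and $\sigma>0$. As in [1], positivity of $\sigma$ is needed to define the terms of the decomposition. We do not require $f$ to be injective.

**Definition 2** (Noisy geometric duplication channel [1])**.** Let the following three processes be independent:

- a *source* $S=(S_\ell)_{\ell\ge1}$ with values in $\Omega$;
- i.i.d. durations $K=(K_\ell)_{\ell\ge1}$, geometric on $\{1,2,\dots\}$ with mean $\mu$;
- i.i.d. noise $N=(N_t)_{t\ge1}$ with the ${\rm Normal}(0,\sigma^2)$ density $\phi$.

Put $T_0=0$, $T_m=K_1+\dots+K_m$ and $X_\ell=f(S_\ell)$. For $T_{\ell-1}<t\le T_\ell$, put $Z_t=S_\ell$ and $Y_t=f(Z_t)+N_t$. The channel maps $S^m$ to $Y^{T_m}$.

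The length $T_m$ has mean $m\mu$ and variance $m\mu(\mu-1)$. Every segmentation in $\mathcal K_{m,t}$ has the same probability $\mu^{-m}(1-1/\mu)^{t-m}$, where $0^0=1$. Hence, for $\mathbf y\in\mathbb R^t$, the channel law is

$$W^{(m)}(\mathbf y|\mathbf s)=\frac{\mu^{-m}(1-1/\mu)^{t-m}}{(2\pi\sigma^2)^{t/2}}\sum_{\mathbf k\in\mathcal K_{m,t}}e^{-\|\mathbf y-f(\mathbf s)^{\mathbf k}\|^2/(2\sigma^2)}.\tag{1}$$

## IV. Information and Soft Alignment Rates

### A. Information Rates

When the limits exist, define

$$\overline H(Y)=\lim_{n\to\infty}\frac{H(Y^n)}n,\qquad I_T(S;Y)=\lim_{m\to\infty}\frac{I(S^m;Y^{T_m})}m.$$

We first bound the contribution of a single sample. Since $\log\phi$ is a quadratic polynomial and $\Omega$ is finite, the constant

$$c=\mathbb E\max_{s,s'\in\Omega}\bigl|\log\phi\bigl(N_1+f(s')-f(s)\bigr)\bigr|$$

is finite.

**Lemma 1** (Cost of a sample)**.** *For any source, let $A$ be an event of positive probability determined by $(S,K)$. Let $p_A$ denote densities conditional on $A$, with $p_A(Y^0)=1$. For all integers $t,n\ge0$,*

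$$\bigl|H(Y^t|A)-H(Y^n|A)\bigr|\le\mathbb E\left[\,\left|\log\frac{p_A(Y^t)}{p_A(Y^n)}\right|\ \middle|\ A\right]\le c\,|t-n|.$$

*Proof.* The first inequality is immediate. For the second, $N_i$ is independent of $(S,K,Y^{i-1})$, so

$$\frac{p_A(Y^i)}{p_A(Y^{i-1})}=\sum_{s\in\Omega}\mathbb P(Z_i=s\mid A,Y^{i-1})\,\phi\bigl(Y_i-f(s)\bigr).$$

An average lies between its smallest and largest terms, and $Y_i=N_i+f(Z_i)$. The logarithm of this ratio is therefore at most $\max_{s,s'}|\log\phi(N_i+f(s')-f(s))|$ in absolute value. This bound is independent of $A$ and has mean $c$. Sum over $\min(t,n)<i\le\max(t,n)$. ∎

If $D$ is a discrete function of $(S,K)$ that determines $T_m$, then the case $n=0$ gives

$$\mathbb E\bigl|\log p(Y^{T_m}|D)\bigr|\le c\,m\mu.\tag{2}$$

The variables $S^m$, $K^m$ and hence $T_m$ have finite entropy. With Lemma 1 and (2), this shows that all log-densities below are integrable.

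**Theorem 1** (Output entropy)**.** *For any source and all integers $m,n\ge1$,*

$$\bigl|H(Y^{T_m})-H(Y^n)\bigr|\le2+(c+1)\,\mathbb E|T_m-n|.$$

*In particular, $H(Y^{T_m})=H(Y^{\lceil m\mu\rceil})+O(\sqrt m)$, with a constant depending only on $f$, $\mu$ and $\sigma$.*

*Proof.* Write $T=T_m$ and $d=\mathbb E|T-n|$. Subtracting $H(Y^n)=I(T;Y^n)+H(Y^n|T)$ from $H(Y^T)=H(T)+H(Y^T|T)$ gives

$$H(Y^T)-H(Y^n)=H(T|Y^n)+\sum_t\mathbb P(T=t)\bigl[H(Y^t|T=t)-H(Y^n|T=t)\bigr].$$

By Lemma 1 with $A=\{T=t\}$, the sum is at most $cd$ in absolute value. Gibbs' inequality with $w(t)=2^{-|t-n|}/3$ gives

$$0\le H(T|Y^n)\le H(T)\le2+d.\tag{3}$$

This proves the bound. For $n=\lceil m\mu\rceil$, the Cauchy–Schwarz inequality gives $d\le1+\sqrt{m\mu(\mu-1)}$. ∎

### B. Soft Alignment Rates

**Definition 3** (Soft alignment rate [1])**.** Put

$$\psi_m=\frac{\mathbb E\,\Psi_{2\sigma^2}(X^m,Y^{T_m})}{m\mu\sigma^2},$$

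and let $\overline\psi=\lim_{m\to\infty}\psi_m$ when the limit exists.

It is observed in [1, Section III] that $\Psi_{2\sigma^2}$ is a shifted and rescaled negative log-likelihood. Taking the expectation of that identity gives the conditional output entropy exactly.

**Lemma 2** (Conditional output entropy)**.** *For any source and every $m\ge1$,*

$$\frac1mH(Y^{T_m}|S^m)=\mu\left[\frac12\log(2\pi\sigma^2)+h_b\!\left(\frac1\mu\right)+\frac{\psi_m}{\ln4}\right].$$

*Proof.* At $t=T_m$, the numerator of the prefactor in (1) is $p(K^m)$. By Definition 1,

$$-\log W^{(m)}(Y^{T_m}|S^m)=\frac{T_m}2\log(2\pi\sigma^2)-\log p(K^m)+\frac{\Psi_{2\sigma^2}(X^m,Y^{T_m})}{\sigma^2\ln4}.\tag{4}$$

The last term is integrable because the others are. Take expectations, using $\mathbb E T_m=m\mu$ and $H(K^m)=m\mu\,h_b(1/\mu)$. ∎

It remains to check that the rates exist. We use the standard subadditivity argument, as in [4, Lemma 1].

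**Lemma 3** (Existence of the rates)**.** *For a stationary source, $\overline H(Y)$ and $\overline\psi$ exist and are finite.*

*Proof.* Let $B_t$ be the indicator of $t\in\{T_1,T_2,\dots\}$. The $B_t$ are i.i.d. Bernoulli$(1/\mu)$ and independent of $S$, and

$$Z_t=S_{1+B_1+\dots+B_{t-1}}.$$

The same formula builds $(Z_{t+1})_{t\ge1}$ from $(S_{\ell+B_1})_{\ell\ge1}$ and $(B_{t+1})_{t\ge1}$. Given $B_1$, this pair has the law of $(S,B)$. Thus $Z$ and $Y$ are stationary, and $H(Y^n)$ is subadditive. Also $H(Y^n)\ge-cn$ by Lemma 1, so Fekete's lemma gives $\overline H(Y)$.

Next, let $a_m=H(Y^{T_m}|S^m)$. The pair $(S_{m+1}^{m+n},Y_{T_m+1}^{T_{m+n}})$ has the law of $(S^n,Y^{T_n})$. Adjoining the discrete variable $T_m$ cannot decrease entropy, so

$$a_{m+n}\le H(Y^{T_{m+n}},T_m\mid S^{m+n})=H\bigl(Y^{T_m},Y_{T_m+1}^{T_{m+n}}\mid S^{m+n}\bigr)\le a_m+a_n.$$

By (2), $a_m\ge H(Y^{T_m}|S^m,T_m)\ge-cm\mu$. Hence $a_m/m$ has a finite limit, and by Lemma 2 so does $\psi_m$. ∎

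## V. Information Rate Decomposition

**Theorem 2.** *For the channel of Definition 2 and any stationary source, the limits $\overline H(Y)$, $\overline\psi$ and $I_T(S;Y)$ exist, and*

$$I_T(S;Y)=\mu\,(I_{\rm ISI}-R_{\rm seg}),$$

*where*

$$I_{\rm ISI}=\overline H(Y)-\frac12\log(2\pi e\sigma^2),\qquad R_{\rm seg}=h_b\!\left(\frac1\mu\right)-\frac{1-\overline\psi}{\ln4}.$$

*The same formula holds for any nonstationary source for which $\overline H(Y)$ and $\overline\psi$ exist.*

The ergodic Markov sources of [1] start in their stationary distribution, so this statement contains [1, Theorem 4].

### A. Proof of Theorem 2

The limits $\overline H(Y)$ and $\overline\psi$ exist, by Lemma 3 or by hypothesis. Theorem 1 then gives $H(Y^{T_m})/m\to\mu\overline H(Y)$. Subtracting the identity of Lemma 2, we obtain

$$\frac1mI(S^m;Y^{T_m})\longrightarrow\mu\left[\overline H(Y)-\frac12\log(2\pi\sigma^2)-h_b\!\left(\frac1\mu\right)-\frac{\overline\psi}{\ln4}\right].$$

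Since $\frac12\log e=1/\ln4$, the bracket equals $I_{\rm ISI}-R_{\rm seg}$. ∎

**Remark 1** (Meaning of the penalty)**.** The bounds in [1, Section VI] interpret $R_{\rm seg}$ as information about the segmentation. This interpretation also follows from Lemma 2. Subtracting $\frac1mH(Y^{T_m}|S^m,K^m)=\frac\mu2\log(2\pi e\sigma^2)$ from that lemma gives, whenever $\overline\psi$ exists,

$$\frac1mI(K^m;Y^{T_m}|S^m)\to\mu R_{\rm seg}.$$

Equivalently, $\frac1mH(K^m|Y^{T_m},S^m)\to\mu(1-\overline\psi)/\ln4$, which is [1, Lemma 3].

## VI. Strong AEP via Markers

The proof of the decomposition is now complete. The almost sure limits of [1] are of separate interest, since they justify estimating the two terms from one long simulation. Here we obtain them from a single argument.

We use the genie-aided markers of [4], [8], and let each marker reveal the source state as well as the time. The joint density then factorises. The markers are removed by the likelihood-ratio bound of Algoet and Cover [9, Lemma 1], which we prove where it is used. The only limit theorems needed are the strong law of large numbers for i.i.d. variables and the almost sure convergence of the state frequencies of a finite irreducible Markov chain to its stationary distribution.

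**Theorem 3** (Strong AEPs [1])**.** *For the channel of Definition 2 and a stationary irreducible Markov source, almost surely,*

$$-\frac1m\log p(Y^{T_m})\to\mu\overline H(Y),\qquad\frac{\Psi_{2\sigma^2}(X^m,Y^{T_m})}{m\mu\sigma^2}\to\overline\psi,\qquad\frac1m\log\frac{W^{(m)}(Y^{T_m}|S^m)}{p(Y^{T_m})}\to I_T(S;Y).$$

*Proof.* Extend the stationary chain to include $S_0$. Let $V_m$ denote either $Y^{T_m}$ or $(S^m,Y^{T_m})$. In both cases $h=\lim_m H(V_m)/m$ exists, by Section IV and the identity $H(S^m)=H(S_1)+(m-1)H(S_1|S_0)$. We claim that

$$-\frac1m\log p(V_m)\to h\quad\text{a.s.}\tag{5}$$

*Inserting markers.* Fix $b\ge1$ coprime to the period of the source, so that its $b$-step chain is irreducible. Write $m=j+rb$ with $1\le j\le b$, and put $m_i=j+ib$. The markers $G_m=(T_{m_i},S_{m_i})_{0\le i\le r}$ cut $V_m$ into the initial piece $V_j$ and pieces $V^{(1)},\dots,V^{(r)}$, each generated by $b$ inputs. By the Markov property,

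$$p(V_m,G_m)=p(V_j,S_j)\prod_{i=1}^rp\bigl(V^{(i)},S_{m_i}\mid S_{m_{i-1}}\bigr),$$

where each factor in the product evaluates the conditional density of $(V_b,S_b)$ given $S_0$.

Fix $j$, let $r\to\infty$, and group these factors by the value $s$ of $S_{m_{i-1}}$. By the strong Markov property, the factors within a group are i.i.d. Their logarithms are integrable by (2), and the group has limiting frequency $\mathbb P(S_0=s)$. The strong law therefore gives the first of the almost sure limits

$$-\frac1m\log p(V_m,G_m)\to u_b:=\frac{H(V_b,S_b|S_0)}b,\qquad-\frac1m\log p(G_m)\to\delta_b:=\frac{H(T_b,S_b|S_0)}b.$$

The second follows in the same way, with each piece replaced by its number of samples. Neither limit depends on $j$, so both hold along all $m$.

*Removing markers.* The ratio $\rho_m=p(G_m)/p(G_m|V_m)$ satisfies

$$\mathbb E[\rho_m|V_m]\le\sum_g\mathbb P(G_m=g)=1.$$

Thus $\sum_m\rho_m/m^2$ has finite mean, and almost surely $\rho_m\le m^2$ for all large $m$. Since $p(V_m)=p(V_m,G_m)/p(G_m|V_m)$, for these $m$ we have

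$$p(V_m,G_m)\le p(V_m)\le m^2\,\frac{p(V_m,G_m)}{p(G_m)}.$$

Almost surely, the lower and upper limits of $-\frac1m\log p(V_m)$ therefore lie in $[u_b-\delta_b,\,u_b]$.

Adjoining $S_b$ raises an entropy by at most $\log|\Omega|$, and conditioning on $S_0$ lowers it by at most $\log|\Omega|$. Together with (3), this gives

$$|bu_b-H(V_b)|\le\log|\Omega|,\qquad b\delta_b\le H(T_b)+\log|\Omega|=O(\sqrt b).$$

Letting $b\to\infty$ through integers coprime to the period proves (5).

*The three limits.* The first limit is (5) for $V_m=Y^{T_m}$. The grouping argument also gives $-\frac1m\log p(S^m)\to H(S_1|S_0)$ a.s. Subtracting this from (5) for $V_m=(S^m,Y^{T_m})$ yields

$$-\frac1m\log W^{(m)}(Y^{T_m}|S^m)\to\lim_{n\to\infty}\frac1nH(Y^{T_n}|S^n)\quad\text{a.s.},$$

and the third limit follows. Finally, $T_m/m\to\mu$ and $-\frac1m\log p(K^m)\to\mu h_b(1/\mu)$ a.s. by the strong law. The second limit now follows from (4) and Lemma 2. ∎

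## VII. Conclusion

For geometric duplications and Gaussian noise of positive variance, the decomposition of McBain and Viterbo reduces to two finite-length statements. The conditional output entropy is an affine function of the expected soft alignment cost. The output entropy changes by $O(\sqrt m)$ when the random length is replaced by its rounded mean. Both statements hold for every source on a finite state space, and stationarity is used only to ensure that the limits exist.
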